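# Weak variance and the limits of concentration for suprema of chaos

Claude

*Autonomous unpublished manuscript*

We ask how far the variance term can be lowered in the concentration inequality of Talagrand and of Boucheron, Lugosi and Massart for the maximum of finitely many quadratic forms. Any variance bound that is monotone under taking subfamilies and contracting the variables is at least a constant times the *weak variance*. For Gaussian variables we show that this lower bound is attained for every family, up to the logarithm of the ratio of the classical to the weak variance, and we prove the corresponding result for both tails. For Rademacher variables we reach the geometric mean of the two bounds, for the variance and the upper tail. Examples show where the improvement stops. It fails completely for vectors that are only assumed to have the concentration property. It fails by a power for decoupled chaos of order at least three, and we find the exact power for the variance in the Gaussian case.

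*AMS subject classifications.* Primary 60E15; Secondary 60G15, 60B11.

*Key words and phrases.* Concentration inequalities; Rademacher chaos; Gaussian chaos; superconcentration.

## 1. Introduction

Let $Z$ be the maximum of a family of quadratic forms $\langle M\xi,\xi\rangle$ in independent Gaussian or Rademacher variables. The classical inequalities control the fluctuations of $Z$ by the *strong variance* $\mathbb E\max_M|M\xi|^2$. They are due to Borell [5] and Arcones and Giné [3] in the Gaussian case, and to Talagrand [14] in the Rademacher case. Following Ledoux [9], Boucheron, Lugosi and Massart [7, Theorem 17] derived the upper tail from their exponential Efron–Stein inequalities. Extensions to higher orders and to dependent vectors appear in [6] and [1].

The strong variance can be much too large. Adamczak, Latała and Meller [2] conjectured that, in moment estimates for Gaussian chaos, it can be replaced by a *weak variance*, in which the supremum over the Euclidean ball stands outside the expectation. This was recently proved; see Bednorz, Martynek and Meller [4] and Zhao [15], who also treats other orders and distributions. These estimates determine $\|Z\|_p$ up to a constant factor. They therefore leave open whether the weak variance also governs $Z-\mathbb EZ$, which is often far smaller than $\mathbb EZ$.

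In this paper we study that question from both sides. We show that the weak variance is a lower bound for every monotone improvement of the inequality of [7]. We also construct examples in which the weak variance is insufficient. These arguments are elementary, and most of the work goes into showing that they identify the right limits. For Gaussian chaos of order two the lower bound is correct up to a logarithm, and for higher orders the examples are optimal up to a constant. Two gaps remain. We do not know whether the logarithm is needed, and for Rademacher chaos our inequality goes only halfway, on the logarithmic scale, from that of [7] to the lower bound.

Section 2 contains the results for order two, and Section 3 their proofs. In Section 4 we compare them with earlier work and give the example for dependent vectors. Section 5 treats higher orders.

## 2. Main results

Let $\mathcal F\ne\{0\}$ be a finite nonempty set of symmetric $n\times n$ matrices. The vector $\xi$ is either a standard Gaussian vector $g$ or a vector $\epsilon$ of independent Rademacher variables. In the second case the matrices have zero diagonal. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive numerical constants. Set

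$$Z=\max_{M\in\mathcal F}\big(\langle M\xi,\xi\rangle-\operatorname{tr}M\big),\qquad Y=\max_{M\in\mathcal F}|M\xi| .$$

Four parameters are attached to $\mathcal F$:

$$U=\max_{M}\|M\|_{\rm op},\qquad \sigma=\max_{M}\|M\|_{\rm HS},\qquad W=\sup_{|x|\le1}\mathbb E\max_{M}\langle M\xi,x\rangle,\qquad S=(\mathbb EY^2)^{1/2}.$$

Put $w=\max(\sigma,W)$, so that $U\le w\le S$. We call $w^2$ the weak variance and $S^2$ the strong variance. For $u>0$ let

$$A(u)=w\sqrt u+Uu,\qquad B(u)=S\sqrt u+Uu .$$

Up to constants, the inequality that we wish to improve is the following.

**Proposition 1** ([3], [5], [7], [14]). *We have $\operatorname{Var}(Z)\le CS^2$ and, for $u\ge1$,*

$$\mathbb P[Z>\mathbb EZ+CB(u)]\le e^{-u}.$$

A *minor* of $\mathcal F$ is a family

$$\mathcal F'=\big\{\tfrac12(PMQ^{\top}+QMP^{\top}):M\in\mathcal F_0\big\},$$

where $\emptyset\ne\mathcal F_0\subset\mathcal F$ and $P,Q$ are $m\times n$ matrices of operator norm at most one. Thus some forms are discarded, and the two arguments of the others are contracted. In the Rademacher case we admit only minors with zero diagonal. Primes denote quantities computed for $\mathcal F'$.

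In the Gaussian case none of $U,\sigma,W,S$ increases when we pass to a minor. This follows from the triangle inequality and the fact that $\mathbb E\varphi(Q^\top g)\le\mathbb E\varphi(g)$ for convex $\varphi$, with $g$ of the appropriate dimension on each side. Our first result limits every bound with this monotonicity.

**Theorem 2** (Lower bound). *In both cases, $\mathcal F$ has a minor with $U'\le U$, $S'\le S$ and*

$$\operatorname{Var}(Z')\ge w^2/3 .$$

*In the Gaussian case, for each $u\ge1$, it also has a minor with*

$$\mathbb P\big[|Z'-\mathbb EZ'|\ge A(u)/3\big]\ge e^{-Cu}.$$

For Gaussian variables this is, up to a logarithm, the only obstruction. Terms containing $W$ are read as zero when $W=0$.

**Theorem 3** (Gaussian chaos). *If $\xi=g$, then*

$$\operatorname{Var}(Z)\le 8\sigma^2+16W^2\log(eS/W), \tag{2.1}$$

*and for all $u>0$,*

$$\mathbb P\left[|Z-\mathbb EZ|>16A(u)\sqrt{\log\frac{eB(u)}{A(u)}}\,\right]\le2e^{-u}. \tag{2.2}$$

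**Corollary 4.** *In the Gaussian case, let $V^*$ be the supremum of $\operatorname{Var}(Z')$ over all minors of $\mathcal F$. Then*

$$\tfrac13\max(\sigma^2,W^2)\le V^*\le8\sigma^2+16W^2\log(eS/W).$$

*Moreover, every minor satisfies (2.2) with the functions $A,B$ of $\mathcal F$.*

*Proof.* The function $(a,b)\mapsto a^2\log(eb/a)$ is nondecreasing in each variable on $0\le a\le b$. Apply Theorem 2 to $\mathcal F$ and Theorem 3 to its minors. □

In particular, if $W^2\log(eS/W)\le\sigma^2$, then $V^*$ has the exact order $\sigma^2$. For Rademacher variables, the setting of [7], we obtain less.

**Theorem 5** (Rademacher chaos). *If $\xi=\epsilon$, then*

$$\operatorname{Var}(Z)\le64\sigma^2+96\,WS, \tag{2.3}$$

*and for all $u>0$,*

$$\mathbb P\big[Z>\mathbb EZ+40\sqrt{A(u)B(u)}\,\big]\le e^{-u}. \tag{2.4}$$

Up to constants, Theorems 3 and 5 are never worse than Proposition 1. For a family of $N$ matrices, (3.2) below gives $S^2\le2\sigma^2+4U^2\log N$. Thus, for large $N$, Proposition 1 bounds the variance by $Cw^2\log N$. Theorem 5 gives $Cw^2\sqrt{\log N}$, and Theorem 3 gives $Cw^2\log\log N$. The ratio $S^2/w^2$ can indeed be of order $\log N$, as the examples of Section 5 show for $d=2$.

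## 3. Proofs of the main results

*Proof of Theorem 2.* A single matrix of maximal Hilbert–Schmidt norm is a minor with $\operatorname{Var}(Z')=2\sigma^2$.

For the second minor, let $x$ attain the supremum defining $W$. Let $Q$ be the inclusion of $\mathbb R^n$ in $\mathbb R^{n+2}$, and let $P=vx^\top$ with $v=(e_{n+1}+e_{n+2})/\sqrt2$. The resulting matrices have zero diagonal, and

$$Z'=\max_M\gamma\langle Mx,\xi\rangle,\qquad\gamma=(\xi_{n+1}+\xi_{n+2})/\sqrt2 .$$

Here $U'\le U$ and $S'^2\le(S^2+U^2)/4$. Put $R=\max_M\langle Mx,\xi\rangle$, so that $\mathbb ER=W$. By the symmetry of $\xi$, conditionally on $\gamma$ the variable $Z'$ has the law of $|\gamma|R$. Hence

$$\operatorname{Var}(Z')\ge W^2\operatorname{Var}|\gamma|\ge W^2/3,$$

because $\operatorname{Var}|\gamma|$ equals $1-2/\pi$ or $1/2$.

For the tail we use the lower bound for one Gaussian quadratic form [2, Theorem 6 and Remark 8]:

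$$\mathbb P\big[|\langle Mg,g\rangle-\operatorname{tr}M|\ge z\big]\ge c\exp\Big(-C\min\Big(\frac{z^2}{\|M\|_{\rm HS}^2},\frac z{\|M\|_{\rm op}}\Big)\Big).$$

It shows that each of the deviations $\sigma\sqrt u$ and $Uu$ is attained with probability at least $e^{-Cu}$ by a one-element minor. This suffices when $W\le2\sigma$.

If $W>2\sigma$, the Gaussian Poincaré inequality gives $\operatorname{Var}(R)\le U^2\le W^2/4$. By Cantelli's inequality, $\mathbb P[R\ge W/2]\ge1/2$. Since $\mathbb EZ'\le W$, the second minor satisfies

$$\mathbb P[Z'-\mathbb EZ'\ge W\sqrt u\,]\ge\tfrac12\mathbb P[|\gamma|\ge4\sqrt u\,]\ge e^{-Cu}.$$

One of $W\sqrt u$ and $Uu$ is at least $A(u)/2$. □

We turn to the upper bounds. Let $M^*=M^*(\xi)$ be the first maximizer in a fixed ordering of $\mathcal F$, and put $y=M^*\xi$. The entropy method uses only $|y|\le Y$. We reveal $\xi$ gradually and show that the conditional expectation of $y$ is much shorter.

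The reason is that $\xi$ splits into two parts. The first is centered given the revealed information and is controlled by $W$. The second is centered given $M^*$ and is controlled by $\sigma$. The following lemma transfers such estimates to a changed measure.

**Lemma 6.** *Let $h\ge0$ satisfy $\mathbb Eh=1$ and $\mathbb E[h\log h]\le u$, and let $\mathcal G$ be a $\sigma$-field. Then*

$$u\,\mathbb E\big[h\,\mathbb E[Y^2|\mathcal G]\big]\le16B(u)^2 .$$

*If a random vector $b$ satisfies $\mathbb E[e^{\langle a,b\rangle}|\xi]\le e^{\kappa|a|^2/2}$ for all $a\in\mathbb R^n$, then*

$$u\,\mathbb E\big[h\,\mathbb E[\,|M^*b|^2|\mathcal G]\big]\le4\kappa A(u)^2 .$$

*Proof.* The variational formula for entropy (see [7, (3.4)]) and Jensen's inequality give, for $V\ge0$ and $\lambda>0$,

$$\mathbb E\big[h\,\mathbb E[V|\mathcal G]\big]\le\lambda^{-1}\big(u+\log\mathbb Ee^{\lambda V}\big). \tag{3.1}$$

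Take $V=Y^2$ and $\lambda=1/(16U^2)$. In the Rademacher case, the proof of [7, Theorem 17] shows that

$$\log\mathbb Ee^{\lambda(Y^2-S^2)}\le\frac{8U^2\lambda^2S^2}{1-8U^2\lambda}=\lambda S^2 .$$

In the Gaussian case $Y$ is $U$-Lipschitz, so $\mathbb E\exp((Y-\mathbb EY)^2/8U^2)\le2/\sqrt3$. Also $Y^2\le2S^2+2(Y-\mathbb EY)^2$ and $U\le S$. In both cases $\log\mathbb Ee^{\lambda Y^2}\le8\lambda S^2$, and the first claim follows.

For the second, fix $M\in\mathcal F$ and a vector $b$ with $\mathbb Ee^{\langle a,b\rangle}\le e^{\kappa|a|^2/2}$. With an independent standard Gaussian vector $g'$ and $\lambda=1/(4\kappa U^2)$,

$$\mathbb Ee^{\lambda|Mb|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle Mg',b\rangle}\le\mathbb Ee^{\lambda\kappa|Mg'|^2}=\det(\mathrm{Id}-2\lambda\kappa M^2)^{-1/2}\le e^{2\lambda\kappa\sigma^2}. \tag{3.2}$$

Apply this conditionally on $\xi$ with $M=M^*$, and use (3.1). □

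In the rest of the paper $t=1-s$.

*Proof of Theorem 3.* Let $(X_s)_{s\le1}$ be a Brownian motion in $\mathbb R^n$ with filtration $(\mathcal G_s)$, and take $g=X_1$. A subscript $s$ on a function of $g$ denotes its conditional expectation given $\mathcal G_s$. The function $Z$ is locally Lipschitz with gradient $2y$ almost everywhere. The Clark–Ocone formula gives

$$Z-\mathbb EZ=2\int_0^1\langle y_s,dX_s\rangle. \tag{3.3}$$

Write

$$tX_1=\Delta+b,\qquad\Delta=X_1-X_s,\qquad b=X_s-sX_1 . \tag{3.4}$$

The increment $\Delta$ is independent of $\mathcal G_s$ and has covariance $t\,\mathrm{Id}$. The bridge $b$ is independent of $X_1$ and has covariance $st\,\mathrm{Id}$. Accordingly,

$$y_s=p(s)+q(s),\qquad p(s)=t^{-1}\mathbb E[M^*\Delta|\mathcal G_s],\qquad q(s)=t^{-1}\mathbb E[M^*b|\mathcal G_s].$$

For every $\mathcal G_s$-measurable unit vector $x$,

$$\langle p(s),x\rangle\le t^{-1}\mathbb E\big[\max_M\langle M\Delta,x\rangle\big|\mathcal G_s\big]\le W/\sqrt t .$$

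Therefore

$$|p(s)|\le W/\sqrt t . \tag{3.5}$$

*The variance.* Write $M^*_s=m_s(X_s)$. For $s<1$ the function $m_s$ is smooth with bounded derivatives. Since $b=tX_s-s\Delta$, Gaussian integration by parts gives

$$q(s)=m_s(X_s)X_s-s\operatorname{div}m_s(X_s),$$

where the divergence is taken row by row. For each row $f$, a second integration by parts yields

$$\mathbb E\big(\langle f,X_s\rangle-s\operatorname{div}f\big)^2=s\,\mathbb E|f|^2+s^2\sum_{k,l}\mathbb E[\partial_kf_l\,\partial_lf_k]\le s\,\mathbb E|f|^2+s^2\,\mathbb E\|\nabla f\|_{\rm HS}^2 .$$

Let $\phi(s)=\mathbb E\|M_s^*\|_{\rm HS}^2\le\sigma^2$. By Itô's isometry, $\phi'(s)=\mathbb E\|\nabla m_s(X_s)\|_{\rm HS}^2$. Summing over the rows, we get $\mathbb E|q(s)|^2\le s\phi+s^2\phi'\le(s^2\phi)'$. Hence

$$\int_0^1\mathbb E|q(s)|^2ds\le\sigma^2 .$$

We use this and (3.5) for $t\ge\delta$, and $\mathbb E|y_s|^2\le S^2$ for $t<\delta$. By (3.3), for $0<\delta\le1$,

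$$\operatorname{Var}(Z)=4\int_0^1\mathbb E|y_s|^2ds\le8\sigma^2+8W^2\log(1/\delta)+4\delta S^2 .$$

Choosing $\delta=W^2/S^2$, or letting $\delta\to0$ if $W=0$, proves (2.1).

*The tails.* Fix $u$ and write $A=A(u)$, $B=B(u)$. Let $E$ be an event depending on $g$ with $\mathbb P[E]>e^{-u}$, and put $h=\mathbb 1_E/\mathbb P[E]$. Then $h$ and every $h_s$ have entropy at most $u$. Write $dh_s=\langle v_s,dX_s\rangle$. Itô's formula for $h_s\log h_s$ gives

$$\int_0^1\mathbb E\frac{|v_s|^2}{h_s}\,ds\le2u .$$

By (3.5) and Lemma 6 with $\kappa=t$,

$$u\,\mathbb E[h_s|y_s|^2]\le\min(10A^2/t,\;16B^2).$$

Now (3.3) and the Cauchy–Schwarz inequality imply

$$\begin{aligned}
(\mathbb E[Z|E]-\mathbb EZ)^2&=\Big(2\int_0^1\mathbb E\langle y_s,v_s\rangle ds\Big)^2\le8u\int_0^1\mathbb E[h_s|y_s|^2]\,ds\\
&\le128\int_0^1\min(A^2/t,B^2)\,dt\le256A^2\log(eB/A).
\end{aligned}$$

With $z=16A\sqrt{\log(eB/A)}$, it follows that neither $\{Z-\mathbb EZ>z\}$ nor $\{Z-\mathbb EZ<-z\}$ can have probability greater than $e^{-u}$. □

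*Proof of Theorem 5.* Let $\tau_1,\dots,\tau_n$ be independent uniform variables on $[0,1]$, independent of $\epsilon$. Put $R_s=\{i:\tau_i\le s\}$, and let $J$ be its complement. Let $\mathcal G_s$ be generated by $R_s$ and $(\tau_i,\epsilon_i)_{i\in R_s}$. For a function $f$ of $\epsilon$, let $f_R$ be its average over the coordinates outside $R$. Then $f_s:=\mathbb E[f|\mathcal G_s]=f_{R_s}$.

Let $\partial_if$ be half the difference between the values of $f$ at $\epsilon_i=1$ and at $\epsilon_i=-1$. Write $\hat f(I)$ for the Walsh coefficients of $f$. Since $\mathbb E[f_sh_s]=\sum_Is^{|I|}\hat f(I)\hat h(I)$,

$$\operatorname{Cov}(f,h)=\int_0^1\sum_i\mathbb E[(\partial_if)_s(\partial_ih)_s]\,ds. \tag{3.6}$$

Put $a_i(s)=(\partial_iZ)_s$, which is independent of $(\tau_i,\epsilon_i)$. Keeping the matrix $M^*$ while flipping $\epsilon_i$ shows that $\epsilon_i\partial_iZ\le2\epsilon_i(M^*\epsilon)_i$. Conditioning on $\mathcal G_s$ gives

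$$\sum_{i\in R_s}(\epsilon_ia_i(s))_+^2\le4|y_s|^2. \tag{3.7}$$

Let $\Delta$ be the vector with coordinates $\epsilon_k\mathbb 1_{k\in J}$. For fixed $J$ and $|x|\le1$, Jensen's inequality gives $\mathbb E\max_M\langle M\Delta,x\rangle\le W$. As in (3.5),

$$\big|\mathbb E[M^*\Delta|\mathcal G_s]\big|\le W. \tag{3.8}$$

The Gaussian argument gained a factor $\sqrt t$ at this point. This accounts for the difference between the two theorems.

*The variance.* By (3.7), $\sum_i\mathbb Ea_i(s)^2\le(8/s)\mathbb E|y_s|^2$. The left side is nondecreasing in $s$, so (3.6) gives

$$\operatorname{Var}(Z)\le32\int_{1/2}^1\mathbb E|y_s|^2ds .$$

Let $N_k$ be the $k$th column of $M^*$. Then $y=\sum_k\epsilon_kN_k=p+q$, where

$$\hat p(I)=\sum_{k\notin I}\hat N_k(I\cup\{k\}),\qquad\hat q(I)=\sum_{k\in I}\hat N_k(I\setminus\{k\}).$$

By the Cauchy–Schwarz inequality and Parseval's identity,

$$\int_0^1\mathbb E|q_s|^2ds\le\sum_I\frac{|I|}{|I|+1}\sum_{k\in I}|\hat N_k(I\setminus\{k\})|^2\le\sigma^2 .$$

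For fixed $J$, the Walsh coefficient of $\mathbb E[M^*\Delta|\mathcal G_s]$ at $I\subset R_s$ is $\sum_{k\in J}\hat N_k(I\cup\{k\})$. Its mean over $J$, given that $I\subset R_s$, is $t\,\hat p(I)$. Hence (3.8) and Jensen's inequality yield

$$W^2\ge t^2\sum_Is^{|I|}|\hat p(I)|^2=t^2\,\mathbb E|p_s|^2 .$$

Splitting the integral at $t=\delta$, we obtain $\operatorname{Var}(Z)\le32(2\sigma^2+2W^2/\delta+\delta S^2)$. Take $\delta=W/S$, or let $\delta\to0$ if $W=0$, to get (2.3).

*The upper tail.* Choose $E$ and $h$ as in the previous proof, with $E$ now depending on $\epsilon$. Write $t\epsilon=\Delta+b$. Given $\epsilon$, the coordinates $b_k=(t-\mathbb 1_{k\in J})\epsilon_k$ are independent, centered, and lie in intervals of length one. By Hoeffding's lemma, Lemma 6 applies with $\kappa=1/4$. Together with (3.8), it gives, for all $r,s\in(0,1)$,

$$u\,\mathbb E[h_r|y_s|^2]\le\min(4A^2/t^2,\;16B^2). \tag{3.9}$$

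Put $m_i=h_{R_s\setminus\{i\}}$ and $d_i=(\partial_ih)_s$. Both are independent of $(\tau_i,\epsilon_i)$, and $h_{R_s\cup\{i\}}=m_i+\epsilon_id_i$. Let $\Phi(z)=z\log z$. Differentiating the product law of $R_s$, we find, with $0/0=0$,

$$\frac d{ds}\mathbb E\Phi(h_s)=\sum_i\mathbb E\big[\Phi(m_i+\epsilon_id_i)-\Phi(m_i)\big]\ge\frac12\sum_i\mathbb E\frac{d_i^2}{m_i}.$$

The left side integrates to at most $u$. In (3.6) with $f=Z$, discard the negative products and apply the Cauchy–Schwarz inequality. This gives

$$\mathbb E[Z|E]-\mathbb EZ\le\Big(2u\int_0^1G(s)\,ds\Big)^{1/2},\qquad G(s)=\sum_i\mathbb E\big[m_ia_i(s)^2\mathbb 1_{a_i(s)d_i>0}\big]. \tag{3.10}$$

Suppose that $s\ge1/2$. If $i\in R_s$, $\epsilon_ia_i(s)>0$ and $a_i(s)d_i>0$, then $h_s\ge m_i$. By independence and (3.7),

$$G(s)\le\frac2s\,\mathbb E\Big[h_s\sum_{i\in R_s}(\epsilon_ia_i(s))_+^2\Big]\le16\,\mathbb E[h_s|y_s|^2].$$

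Thus (3.9) gives $u\int_{1/2}^1G\le256AB$.

Suppose that $s<1/2$. By Jensen's inequality, $\mathbb E[m_ia_i(s)^2]\le\mathbb E[m_ia_i(3/4)^2]$. The event $s<\tau_i\le3/4$ has probability at least $1/4$, and on it $h_s=m_i$. By independence and (3.7) again,

$$G(s)\le8\,\mathbb E\Big[h_s\sum_{i\in R_{3/4}}(\epsilon_ia_i(3/4))_+^2\Big]\le32\,\mathbb E[h_s|y_{3/4}|^2].$$

Since $\min(64A^2,16B^2)\le32AB$, we get $u\int_0^{1/2}G\le512AB$.

The right side of (3.10) is therefore at most $\sqrt{1536AB}\le40\sqrt{AB}$. Consequently $\{Z>\mathbb EZ+40\sqrt{AB}\}$ cannot have probability greater than $e^{-u}$. □

## 4. Consequences and comparison with earlier results

Several ingredients of the proofs are classical. Improving a variance bound by smoothing the gradient is the idea behind Talagrand's inequality in [13] and Chatterjee's theory of superconcentration [8]. There the gain usually comes from hypercontractivity, and here it comes from (3.4). That splitting is related to the Maurey–Pisier rotation [12], and a bridge argument also underlies Zhao's comparison theorems [15]. The Brownian entropy identity is Föllmer's; see Lehec [10]. Conditioning on a tail event is Marton's argument [11].

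Suppose that $\xi=g$ and $\mathcal F=-\mathcal F$, so that $Z$ is the norm of a vector-valued chaos. Conjecture 24 of [2], proved in [4], implies that $S\le C(w+\sqrt{U\,\mathbb EZ})$. Inserted in Proposition 1 and in Theorem 3, this gives respectively

$$\operatorname{Var}(Z)\le C(w^2+U\,\mathbb EZ)\qquad\text{and}\qquad\operatorname{Var}(Z)\le Cw^2\log\Big(e+\frac{U\,\mathbb EZ}{w^2}\Big).$$

Theorem 3 also yields a sharper form of the moment estimate of [4] and [15], without using it.

**Corollary 7.** *Let $\xi=g$ and $\mathcal F=-\mathcal F$. For all $p\ge1$ and $0<\eta\le1$,*

$$\|Z\|_p\le(1+\eta)\,\mathbb EZ+C\sqrt{\log(2/\eta)}\,\big(w\sqrt p+Up\big).$$

*Proof.* Put $D(u)=A(u)\sqrt{\log(eB(u)/A(u))}$. The ratio $B/A$ is nonincreasing, so $D(\lambda p)\le\lambda D(p)$ for $\lambda\ge1$. Integrating (2.2) gives $\|Z-\mathbb EZ\|_p\le CD(p)$. For $0<\delta<1$ and $x\ge1$ we have $\log(ex)\le\log(1/\delta)+\delta x$, and hence

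$$D(p)\le\big(1+\sqrt{\log(1/\delta)}\big)A(p)+\delta B(p).$$

The classical lower estimate $\|Z\|_p\ge c(\sqrt p\,\mathbb EY+pU)$, recalled in [2, (3)], and the bound $S\le\mathbb EY+U$ show that $B(p)\le C\|Z\|_p$. Taking $\delta=c\eta$, we obtain

$$\|Z\|_p\le\mathbb EZ+\tfrac\eta2\|Z\|_p+C\sqrt{\log(2/\eta)}\,A(p).$$

Rearranging completes the proof. □

The case $\eta=1$ gives the main conjecture of [2].

Adamczak [1] showed that Proposition 1 extends to all centered vectors whose convex Lipschitz functions have Gaussian concentration. In that generality the strong variance cannot be lowered, even when the weak variance is bounded.

**Proposition 8.** *For each $n\ge2$ there is a centered random vector $\zeta\in\mathbb R^n$ such that every $1$-Lipschitz function $\varphi$ satisfies*

$$\mathbb P[|\varphi(\zeta)-\mathbb E\varphi(\zeta)|>2+z]\le2e^{-z^2/2},\qquad z>0,$$

*and such that, for $\xi=\zeta$ and $\mathcal F=\{e_ie_i^\top:i\le n\}$,*

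$$w\le2,\qquad\operatorname{Var}(Z)\ge S^2/3\ge c\log n .$$

*Proof.* Let $\theta$ be uniform on $\{0,1\}$ and independent of $g$. Obtain $\zeta$ from $g$ by moving the coordinate of largest absolute value a distance $\theta$ away from zero. Then $\zeta$ is symmetric and $|\zeta-g|\le1$, which gives the concentration property.

We have $\sigma=1$, and $W\le2$ because $\mathbb E\max_i|x_ig_i|\le|x|$. Finally $Z+1=Y^2=(\|g\|_\infty+\theta)^2$. Thus $\mathbb E\|g\|_\infty^2\le S^2\le3\,\mathbb E\|g\|_\infty^2$, while

$$\operatorname{Var}(Z)\ge\mathbb E\operatorname{Var}(Z|g)=\tfrac14\mathbb E(2\|g\|_\infty+1)^2\ge\mathbb E\|g\|_\infty^2\ge c\log n .\qquad\square$$

## 5. Chaos of higher order

Let $d\ge2$, let $\mathcal F$ be a finite set of tensors in $(\mathbb R^n)^{\otimes d}$, and let $g^1,\dots,g^d$ be independent standard Gaussian vectors. Put

$$Z=\max_{M\in\mathcal F}M(g^1,\dots,g^d),\qquad S^2=\max_{k\le d}\mathbb E\max_{M\in\mathcal F}|M(g^1,\dots,g^{k-1},\cdot,g^{k+1},\dots,g^d)|^2 .$$

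The Poincaré inequality gives $\operatorname{Var}(Z)\le dS^2$. The weak parameter is now

$$w=\max_{I\subsetneq\{1,\dots,d\}}\ \sup_{\|T\|_{\rm HS}\le1}\mathbb E\max_{M\in\mathcal F}\langle M,g^I\otimes T\rangle .$$

Here $g^I=\bigotimes_{k\in I}g^k$ occupies the arguments in $I$, and the deterministic tensor $T$ occupies the others. By the Cauchy–Schwarz and Jensen inequalities, $w\le S$.

The next result shows that two is the highest order at which the weak variance nearly suffices.

**Theorem 9.** *For each $d\ge2$ and all sufficiently large $n$, the family $\{\pm e_i^{\otimes d}:i\le n\}$ satisfies*

$$w=1,\qquad c_d(\log n)^{d-1}\le S^2\le C_d(\log n)^{d-1},\qquad\operatorname{Var}(Z)\ge c_d(\log n)^{d-2}. \tag{5.1}$$

*There are families of $2n$ tensors satisfying (5.1) with Rademacher vectors in place of the $g^k$. Conversely, for $d\ge3$, every finite family satisfies, in the Gaussian case,*

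$$\operatorname{Var}(Z)\le C_d\,(w^2)^{1/(d-1)}(S^2)^{(d-2)/(d-1)}. \tag{5.2}$$

By (5.1), the exponents in (5.2) cannot be improved.

### 5.1. The examples

For every $I$ and $T$, bounding the maximum by the Euclidean norm gives

$$\mathbb E\max_i\Big|T_{i\dots i}\prod_{k\in I}g_i^k\Big|\le\Big(\sum_iT_{i\dots i}^2\Big)^{1/2}\le1 .$$

Equality is attained for $I=\emptyset$, so $w=1$. Also $S^2\le(\mathbb E\|g\|_\infty^2)^{d-1}\le C_d(\log n)^{d-1}$.

For large $r$ we have $\mathbb P[|g_1^1|>r]\ge e^{-r^2}$. Hence, with probability at least $1/2$, some $i$ satisfies $|g_i^k|^2>(\log n)/d$ for all $k$. This gives the lower bound on $S^2$.

Let $\gamma_1,\dots,\gamma_d$ be the absolute values of independent standard normal variables, and let $\Gamma$ be their geometric mean. Then $Z$ is the $d$th power of the maximum of $n$ independent copies of $\Gamma$. Choose $r$ with $\mathbb P[\Gamma>r]=1/n$. For large $n$ we have $1/n\ge e^{-dr^2}$, so that $r^2\ge(\log n)/d$ and

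$$\mathbb P\Big[\sum_k\gamma_k>2dr\Big]\le2^de^{-2dr^2}\le\frac1{2n}.$$

The set $\{\Gamma>r,\ \sum_k\gamma_k\le2dr\}$ therefore has probability at least $1/(2n)$.

Translate this set by $1/r$ in each coordinate. The geometric mean is superadditive, so the image lies in $\{\Gamma>r+1/r\}$. For $r\ge1$ the translation multiplies the density by at least $e^{-3d}$. Consequently $\mathbb P[\Gamma>r+1/r]\ge e^{-3d}/(2n)$, and

$$\mathbb P[Z\le r^d]\ge\tfrac14,\qquad\mathbb P[Z>r^d+dr^{d-2}]\ge c_d .$$

This proves the variance bound in (5.1).

For Rademacher vectors, replace each $e_i$ by the normalized indicator of a block of $m$ coordinates, with disjoint blocks. The proof that $w=1$ is unchanged. As $m\to\infty$, both $S^2$ and $\operatorname{Var}(Z)$ converge to their Gaussian values, by the central limit theorem and Khintchine's inequality. □

### 5.2. The matching upper bound

Take $g^k=X_1^k$ for independent Brownian motions $X^1,\dots,X^d$, and split $tX_1^k=\Delta^k+b^k$ as in (3.4). The gradient of $Z$ in $g^d$ is $y=M^*(g^1,\dots,g^{d-1},\cdot)$. Suppose that $\|y_s\|_2:=(\mathbb E|y_s|^2)^{1/2}>0$, and let $x=y_s/\|y_s\|_2$. This is a function of $X_s^1,\dots,X_s^d$. By multilinearity,

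$$t^{d-1}\|y_s\|_2=\sum_{I\subset\{1,\dots,d-1\}}\mathbb E\langle M^*,\Delta^I\otimes b^K\otimes x\rangle,\qquad K=\{1,\dots,d-1\}\setminus I .$$

Fix $I$. Let $\mathcal H$ be generated by all the $X_1^k$ and by the $X_s^k$ with $k\in I$. Both $M^*$ and $\Delta^I$ are $\mathcal H$-measurable. We may therefore replace $b^K\otimes x$ by

$$T=\mathbb E[b^K\otimes x\,|\,\mathcal H].$$

The bridges $b^k$, $k\notin I$, are independent of one another and of $\mathcal H$, and $X_s^k=sX_1^k+b^k$. It follows that $T$ is a function of $(X_s^k)_{k\in I}$ and $(X_1^k)_{k\notin I}$. In particular $T$ is independent of $(\Delta^k)_{k\in I}$.

Given $\mathcal H$, the entries of $b^K$ are orthogonal with second moment $(st)^{|K|}$. Bessel's inequality gives $\|T\|_{\rm HS}^2\le t^{|K|}\,\mathbb E[|x|^2|\mathcal H]$. The term indexed by $I$ is thus at most

$$\mathbb E\max_M\langle M,\Delta^I\otimes T\rangle\le t^{|I|/2}w\,\mathbb E\|T\|_{\rm HS}\le t^{(d-1)/2}w .$$

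Summing over $I$, we find $\mathbb E|y_s|^2\le4^{d-1}w^2/t^{d-1}$. Also $\mathbb E|y_s|^2\le S^2$. The same bounds hold for the gradient in each $g^k$, so the Clark–Ocone formula gives

$$\operatorname{Var}(Z)\le d\int_0^1\min\Big(\frac{4^{d-1}w^2}{t^{d-1}},\,S^2\Big)dt .$$

Splitting the integral at $t=(w/S)^{2/(d-1)}$ proves (5.2). □
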